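# Convex relaxation is optimal for Bregman divergence estimation with NP-dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feature screening with a Bregman divergence (BD) needs no parametric model, but its theory assumes that the loss is convex in the linear index. We determine exactly what is lost without this assumption. For a binary response, and any BD and link whose loss grows at most linearly, we define a number $\Delta$ through the convex envelope of the loss. It vanishes if and only if the loss is convex. A two-step procedure, with cost linear in the dimension $p$, comes within $\Delta+o(1)$ of the best linear index of $L_1$-norm at most $B$. We prove that improving on $\Delta$ by any fixed amount requires $p^{c\log\log B}$ statistical queries, or queries of tolerance $p^{-c\log\log B}$. This holds for uncorrelated binary covariates and for predictors of arbitrary form. The main step shows that class-conditional laws of a sparse index can be prescribed arbitrarily, subject only to equal means, while the response appears independent of the covariates. It rests on an inequality showing that moments of order up to a multiple of $D\log D$ do not determine the $L_1$-norm of a polynomial of degree $D$.

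**MSC 2020 subject classifications:** Primary 62J12; secondary 62H30, 68Q17, 41A17.

**Keywords and phrases:** Bregman divergence, convex envelope, NP-dimensionality, statistical query, sure screening.

**Contents**

1. Introduction
2. Regression model and Bregman divergence
3. Limits of screening and estimation
4. Two-step procedure with the convex envelope
5. Examples

Appendix: Proofs of main results

References

## 1. Introduction

Many regression and classification problems involve far more covariates than observations. When $\log p$ grows like a power of the sample size $n$, a regime called NP-dimensionality, a search over subsets of covariates is out of reach. The usual remedy is to discard most covariates by an inexpensive screening rule and to fit a model to the rest.

[9] introduced screening by marginal correlation, [10] treated generalized linear models, and [18] gave a model-free version. Zhang, Guo and Chai [24] placed screening and the subsequent estimation in the framework of Bregman divergence (BD). They showed that a componentwise minimum-BD coefficient is zero precisely when the corresponding marginal covariance is zero. From this they concluded that the choice of BD changes only constants. Their argument uses their Condition A3, which makes the loss convex in the linear index, and which they list among assumptions adopted for technical convenience.

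Convexity is a real restriction on the pair of divergence and link ([23]). It excludes least squares with the logit link, the deviance with heavy-tailed links, and even some small perturbations of logistic regression. When the model is correct, non-convex losses can often be minimized efficiently ([19]; [20]). Without a model, hardness is known for particular losses, notably the misclassification loss ([5]; [6]) and the quadratic loss with a sigmoid or rectified link ([7]). These results do not say what happens for a general loss. In particular, they leave open whether a slight failure of convexity could be overcome by a better procedure, perhaps one that looks beyond covariances.

This paper answers the question for all losses of at most linear growth, within the statistical query model of [16]. There are three results.

* Any two laws with the same mean can be realized, approximately, as the class-conditional laws of a sparse linear index, while the response appears independent of the covariates (Theorem 1). Thus the blind spot of the screening rule in [24] is shared by every efficient query procedure.
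* The excess risk of every efficient query procedure is, in the worst case, at least an explicit number $\Delta$. This number is positive whenever the loss is not convex (Theorem 2).
* Iterated marginal screening applied to the convex envelope of the loss, followed by a change of link, attains $\Delta$ (Theorem 3).

The upper and lower bounds also match for every multiplicative approximation factor. The conclusion is analogous to the theorem of [22] for constraint satisfaction, where a single relaxation is optimal for every problem in a large class under the unique games conjecture. The upper bound here uses standard tools. The lower bound is the main contribution, and it needs no complexity conjecture.

Section 2 gives the setting and defines $\Delta$. Section 3 states the lower bounds and compares them with earlier work. Section 4 describes the matching procedure, and Section 5 gives examples. Conditions and proofs are collected in the Appendix.

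## 2. Regression model and Bregman divergence

### 2.1. A general framework

Let $(\boldsymbol X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\boldsymbol X,Y)\in[-1,1]^p\times\{0,1\}$. Write $\widetilde{\boldsymbol X}=(1,\boldsymbol X^T)^T$, with coordinates numbered $0,\dots,p$. Nothing is assumed about $E(Y\mid\boldsymbol X)$.

Given a loss $Q$, a function $m:[-1,1]^p\to[0,1]$ has risk $R(m)=E\,Q\{Y,m(\boldsymbol X)\}$. Given also a link $F$, the benchmark is
$$
R_B=\inf_{\|\boldsymbol\beta\|_1\le B}E\,Q\{Y,F^{-1}(\widetilde{\boldsymbol X}^T\boldsymbol\beta)\}.
$$
An estimator $\widehat m$ may have any form.

### 2.2. Bregman divergence and its convexity gap

A concave function $q$ generates the BD
$$
Q(y,m)=q(m)+(y-m)q'(m)-q(y);
$$
see [25] for examples. We normalize $q(0)=q(1)=0$. For $m\in\{0,1\}$ the loss is defined as a limit and may be infinite. By concavity,
$$
\mu Q(1,m)+(1-\mu)Q(0,m)\ge q(\mu),\quad\text{with equality at } m=\mu. \tag{2.1}
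$$

Put $\ell_y(\theta)=Q\{y,F^{-1}(\theta)\}$ for $y=0,1$. We assume that $\ell_y(\theta)\le L(1+|\theta|)$, which holds for every Lipschitz loss. Let $\check\ell_y$ be the largest convex function on $\mathbb R$ below $\ell_y$. It is non-negative and of linear growth, and hence $L$-Lipschitz. For $a\ge1$, define
$$
\check q(\mu)=\inf_{\theta\in\mathbb R}\{\mu\check\ell_1(\theta)+(1-\mu)\check\ell_0(\theta)\},
\qquad
\Delta_a=\sup_{0<\mu<1}\{q(\mu)-a\check q(\mu)\}. \tag{2.2}
$$
We call $\Delta=\Delta_1$ the *convexity gap*.

**Proposition 1.** *Assume Conditions* C2–C3 *in the Appendix. Then* $\Delta_a\ge0$ *for all* $a\ge 1$, *and* $\Delta=0$ *if and only if both* $\ell_0$ *and* $\ell_1$ *are convex.*

So $\Delta=0$ is Condition A3 of [24], with smoothness and strictness removed.

### 2.3. Statistical query procedures

A *query* is a function $\phi(\boldsymbol x,y)$ with values in $[-1,1]$. A valid answer with *tolerance* $\tau$ is any number within $\tau$ of $E\phi(\boldsymbol X,Y)$. This models a sample average based on about $\tau^{-2}$ observations. A query procedure accesses the distribution only through such answers. It may choose its queries adaptively, randomize, and compute without limit between queries. A single query may involve all $p$ covariates.

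The model covers moment methods, componentwise and iterated BD screening, and gradient methods for penalized estimation. See [11] for convex optimization in general. It does not cover every polynomial-time algorithm, Gaussian elimination over a finite field being the standard exception. Our lower bounds are claimed only for query procedures.

## 3. Limits of screening and estimation

### 3.1. Population version: only the mean of an index is visible

If the mean of $\widetilde{\boldsymbol X}^T\boldsymbol\beta$ differs between the classes, then some marginal covariance is non-zero and screening can detect it. If the means agree, Jensen's inequality shows that the index is no better than a constant under any convex loss. This observation underlies Theorem 1 of [24] and also the work of [14].

The next theorem shows that equality of the means is the only constraint on what can be hidden. Let $d_W$ denote the Wasserstein distance of order one.

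**Theorem 1.** *There is an absolute constant* $c>0$ *with the following property. Let* $\pi$ *be a law with full support on a finite set* $\mathcal Y$. *Let* $\nu_y$, $y\in\mathcal Y$, *be laws on* $\mathbb R$ *with a common finite mean, and let* $\epsilon>0$. *For all sufficiently large* $B$ *and all* $p\ge B$, *put*
$$
N=p^{c\log\log B}. \tag{3.1}
$$
*Then there are a law* $P_0$ *and a finite family of laws* $\{P_J\}$ *on* $\{-1,1\}^p\times\mathcal Y$, *all with* $Y\sim\pi$, *such that* $Y$ *is independent of* $\boldsymbol X$ *under* $P_0$, *and the following hold.*

(i) *Under each* $P_J$, *we have* $E\boldsymbol X=\boldsymbol 0$ *and* $\mathrm{var}(\boldsymbol X)=\mathbf I_p$, *and the law of* $Y$ *given* $\boldsymbol X$ *is a function of at most* $B$ *covariates.*

(ii) *For each* $J$ *there is a vector* $\boldsymbol\beta_J$, *with at most* $B$ *non-zero entries and* $\|\boldsymbol\beta_J\|_1\le B$, *such that under* $P_J$,
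$$
d_W\{\mathrm{law}(\widetilde{\boldsymbol X}^T\boldsymbol\beta_J\mid Y=y),\ \nu_y\}\le\epsilon\quad\text{for all } y.
$$

(iii) *For every query* $\phi$, *the average over* $J$ *of* $|E_J\phi-E_0\phi|$ *is at most* $N^{-3}$.

(iv) *Any fixed set of at most* $\exp(\sqrt{\log p})$ *covariates is jointly independent of* $Y$ *under* $P_J$, *for all but a fraction* $\epsilon$ *of the indices* $J$.

### 3.2. Lower bound for every Bregman divergence

**Theorem 2.** *Assume Conditions* C2–C3, *and fix* $a\ge1$ *and* $\epsilon>0$. *Let* $B$ *be sufficiently large, let* $p\ge B$, *and let* $N$ *be as in* (3.1). *Consider any procedure that makes at most* $N$ *queries of tolerance at least* $1/N$. *Suppose it returns a function* $\widehat m$ *and a set* $\widehat{\mathcal M}$ *of at most* $\exp(\sqrt{\log p})$ *covariates.*

*Then there are a distribution satisfying Theorem* 1(i) *and valid answers for which, with probability at least* $1-\epsilon$:

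(i) (*Estimation*) $R(\widehat m)>aR_B+\Delta_a-\epsilon$.

(ii) (*Screening*) *The covariates in* $\widehat{\mathcal M}$ *are jointly independent of* $Y$, *and every function of them obeys the inequality in* (i).

If $B\to\infty$, however slowly, then $N$ exceeds every power of $p$. Under NP-dimensionality, the permitted size of $\widehat{\mathcal M}$ exceeds every power of $n$.

**Remark 1.** The obstacle is computational. For a Lipschitz loss, the global minimizer of the empirical BD over $\|\boldsymbol\beta\|_1\le B$ has expected excess risk $O\{B(\log p/n)^{1/2}\}$, by the argument for (A.8) below. Collinearity plays no role either, since $\mathrm{var}(\boldsymbol X)=\mathbf I_p$.

### 3.3. Comparison with existing lower bounds

Some earlier bounds concern restricted methods. [2] compares convex surrogates with each other, and [4] bounds the dimension of reductions to convex optimization. [13] treats correlational queries, which cannot explore the law of the covariates. Theorem 2 allows arbitrary queries and arbitrary predictors.

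The closest results are those of [5], [6] and [7]. We borrow from them the use of monomials as covariates, which turns a polynomial of degree $D$ into a linear index. As in [3] and [12], the dependence is hidden by matching moments up to an order $K$. The resulting lower bound is roughly $p^{K/D}$, so $K/D$ must be unbounded.

Matching moments forces the index to take rare, very large values. These cost little when the loss is bounded, or when they can be placed in a flat tail. They cannot be ignored for a loss close to the logistic loss. Because the class means agree, what matters is the excess of each $\ell_y$ over a supporting line, and this excess grows linearly in both directions. The index must therefore be controlled in $L_1$, which is the new difficulty.

Lemma 2 in the Appendix provides this control with $K\asymp D\log D$. The reason for the logarithm is as follows. Let $V$ be a product of $D$ independent standardized binomial variables. The expectation $E|V|$ is carried by configurations in which, for each small $\delta$, about $D\delta^2$ factors have size near $\delta$. A polynomial that is even in each variable can concentrate on such configurations only by spending degree about $\delta^{-2}$ on each of these factors. Each scale therefore costs degree of order $D$, and the costs of about $\log D$ scales add up.

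## 4. Two-step procedure with the convex envelope

Fix $a\ge1$ and a number of rounds $T$, and set $\kappa=4B/(L\sqrt T)$. Smooth the convex envelope by
$$
\ell_y^\kappa(\theta)=\min_u\{\check\ell_y(u)+(\theta-u)^2/(2\kappa)\}.
$$

**Step 1:** Start from $\boldsymbol\beta^{(0)}=\boldsymbol 0$. For $t=0,\dots,T-1$, compute the marginal scores
$$
G_j=-\frac1n\sum_{i=1}^n(\ell^\kappa_{Y_i})'(\widetilde{\boldsymbol X}_i^T\boldsymbol\beta^{(t)})\,\widetilde X_{ij},\qquad j=0,\dots,p.
$$
Retain an index $j_t$ that maximizes $|G_j|$. With $\gamma_t=2/(t+2)$ and $\boldsymbol e_j$ the $j$th unit vector, put
$$
\boldsymbol\beta^{(t+1)}=(1-\gamma_t)\boldsymbol\beta^{(t)}+\gamma_tB\,\mathrm{sign}(G_{j_t})\,\boldsymbol e_{j_t}.
$$

**Step 2:** Let $\widehat{\boldsymbol\beta}$ be the last iterate. Return $\widehat m(\boldsymbol x)=\psi(\widetilde{\boldsymbol x}^T\widehat{\boldsymbol\beta})$, where
$$
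\psi(\theta)=\arg\max_{0\le\mu\le1}\big[q(\mu)-a\{\mu\check\ell_1(\theta)+(1-\mu)\check\ell_0(\theta)\}\big].
$$

Step 1 is the Frank–Wolfe algorithm ([15]). It retains at most $T$ covariates. It takes $O(npT)$ arithmetic operations and $nT$ evaluations of univariate derivatives. For centered covariates, the first round ranks them by marginal covariance. If the loss is convex and $a=1$, then $\psi=F^{-1}$.

**Theorem 3.** *Assume Conditions* C1–C3. *Then*
$$
R(\widehat m)\le aR_B+\Delta_a+aZ,
$$
*where* $Z\ge0$ *and*
$$
EZ\le LB\Big[\frac4{\sqrt T}+2\Big\{\frac{2\log(2p+2)}{n}\Big\}^{1/2}\Big].
$$
*If the values* $G_j/L$ *are instead obtained from* $T(p+1)$ *queries of tolerance* $\tau$, *then* $Z\le LB(4/\sqrt T+2\tau)$.

For $p\ge n$, the customary screening size $T=\lfloor n/\log n\rfloor$ gives $EZ=O\{B(\log p/n)^{1/2}\}$.

Call a query procedure *efficient* if its number of queries and its inverse tolerance are bounded by a power of $p$. Theorems 2 and 3 together give the main conclusion.

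**Corollary 1.** *Assume Conditions* C1–C3, *and let* $B=B_p\to\infty$ *with* $B_p\le p$. *Consider the numbers* $b$ *for which some efficient procedure guarantees*
$$
R(\widehat m)\le aR_B+b
$$
*with probability at least* $1/2$, *for all distributions and all large* $p$. *Their infimum is exactly* $\Delta_a$. *In particular:*

(i) *Arbitrarily small excess risk is efficiently attainable if and only if* $\ell_0$ *and* $\ell_1$ *are convex.*

(ii) *The best efficiently attainable approximation factor, allowing an arbitrarily small additive error, is* $\sup_{0<\mu<1}q(\mu)/\check q(\mu)$.

**Remark 2.** If predictions may be randomized, the Bregman form is not needed. Let $\mathcal Y$ be finite, and let each $\ell_y\ge0$ be continuous with at most linear growth. In (2.2), replace $q$ by $\inf_\theta\sum_y\pi_y\ell_y(\theta)$, define $\check q$ likewise, and take the supremum over laws $\pi$ on $\mathcal Y$. The proof of Theorem 2 is unchanged. In Step 2, the minimax theorem supplies a random prediction whose expected loss is at most $a\check\ell_y(\theta)+\Delta_a+\epsilon$ for every $y$. The infimum in Corollary 1 is again $\Delta_a$.

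## 5. Examples

Write $\sigma(\theta)=1/(1+e^{-\theta})$.

### 5.1. Convex and sublinear losses

The deviance with the logit link is convex, so $\Delta=0$.

If both $\ell_y$ grow sublinearly, then $\check\ell_y=0$ and $\Delta_a=\max q$ for every $a$. This gives $\Delta_a=1/4$ for the quadratic loss with any link, in line with [7]. It gives $\Delta_a=\log2$ for the Bernoulli negative log-likelihood with a Cauchy or Student link. In these cases no efficient procedure is guaranteed to improve on the constant $1/2$ by a fixed amount, even when $R_B$ is arbitrarily small.

### 5.2. A small perturbation of logistic regression

Use the Bernoulli negative log-likelihood with $F^{-1}(\theta)=\sigma\{u(\theta)\}$, where
$$
u(\theta)=\theta+\delta\sin(\theta/\sqrt\delta),\qquad 0<\delta<1.
$$
This link is analytic and increasing. At points where the sine equals one, $u'=1$ and $u''=-1$, so $\ell_0''=-\sigma(u)^2<0$. On the other hand, each $\ell_y$ is within $\delta$ of the logistic loss, so $\check q\ge q-\delta$. Hence $0<\Delta\le\delta$.

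For every such $\delta$, excess risk $\Delta+o(1)$ is attainable at a cost linear in $p$, and no smaller constant is attainable by any efficient query procedure.

The threshold for $B$ produced by our proof is very large, so these conclusions are asymptotic. We do not know whether $\log\log B$ is the true order of the exponent in this example. Losses of superlinear growth, such as the exponential loss with the logit link, are not covered.

## Appendix: Proofs of main results

**Notation.** The letter $C$ denotes absolute constants. For a function $f$ on a finite set, $\|f\|=\sum_w|f(w)|$. A law on $\{-1,1\}^r$ is *$K$-wise uniform* if every product of between $1$ and $K$ distinct coordinates has mean zero. A polynomial is *even* if it is even in each variable. A set or function is *symmetric* if it is invariant under the sign change of each coordinate.

Throughout, $D$ is a large even integer. Let $W$ be half the sum of $D$ independent fair signs, and let $b$ be its probability mass function on $\mathcal W=\{-D/2,\dots,D/2\}$. Put $b^*(w)=|w|b(w)/E|W|$, and write $b^*(\omega)$ for the mean of a function $\omega$ under $b^*$. Stirling's formula gives
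$$
b^*(w)\le C|w|/D\ \text{ for all } w,\qquad b^*(w)\ge |w|/(CD)\ \text{ for } |w|\le\sqrt D. \tag{A.1}
$$

**Conditions.**

C1. $\|\boldsymbol X\|_\infty\le1$ and $Y\in\{0,1\}$.

C2. The function $q$ is continuous and strictly concave on $[0,1]$, is differentiable on $(0,1)$, and satisfies $q(0)=q(1)=0$. The link $F:(0,1)\to\mathbb R$ is an increasing bijection.

C3. $\ell_y(\theta)\le L(1+|\theta|)$ for $y=0,1$ and all $\theta\in\mathbb R$.

Under C2, the functions $\ell_y$ are continuous and non-negative.

**Proof of Proposition 1.** For $0<\mu<1$ and $\theta=F(\mu)$, (2.1) gives
$$
q(\mu)=\mu\ell_1(\theta)+(1-\mu)\ell_0(\theta)\ge\mu\check\ell_1(\theta)+(1-\mu)\check\ell_0(\theta)\ge\check q(\mu)\ge0.
$$
Letting $\mu\to0$ shows that $\Delta_a\ge0$. If $\Delta=0$, the first two inequalities are equalities. Since $F$ is onto, $\ell_y=\check\ell_y$ everywhere. Conversely, if both $\ell_y$ are convex, then (2.1) gives $\check q=q$. □

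The proof of Theorem 1 uses three lemmas. Let $\mathcal S$ be the set of powers of two in $[D^{0.3},D^{0.4}]$. For large $D$, we have $(\log D)/10\le|\mathcal S|\le\log D$.

**Lemma 1.** *There is an absolute constant* $c_2>0$ *such that the following holds for all large even* $D$. *There exist disjoint symmetric sets* $I_s\subset\mathcal W$, *symmetric functions* $\omega_s>0$ *on* $\mathcal W$, *and integers* $d_s$, *for* $s\in\mathcal S$, *such that:*

(a) *If* $f=Pb$, *where* $P$ *is an even polynomial of degree at most* $d_s$, *then*
$$
|f(w)|\le|I_s|^{-1}\sum_v\omega_s(v)|f(v)|\quad\text{for all } w\in I_s.
$$

(b) $\sum_s\omega_s\le10^{-3}$ *everywhere, and* $b^*(\omega_s)\le10^{-3}\,b^*(I_s)$.

(c) $D\,b^*(I_s)\ge\sqrt D$ *and* $d_s\,b^*(I_s)\ge c_2$.

*Proof.* Let $\eta$ be a small negative power of two, chosen independently of $D$. For $s\in\mathcal S$, set $\Omega=\eta/s$ and $d=d_s=\lfloor D\Omega^2/64\rfloor$, and let
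$$
I_s=\{w:s-\eta^2s<|w|\le s\},\qquad I_s'=\{w:\eta s<|w|\le2\eta s\}.
$$
For large $D$, we have $|I_s|=2\eta^2s$, $|I'_s|=2\eta s$ and $\eta^2D^{0.2}/128\le d\le D^{0.4}$. The sets $I_s$ are disjoint, and so are the sets $I_s'$.

We first show that $f=Pb$ is almost band-limited. Let $\widehat f(\xi)=\sum_wf(w)e^{i\xi w}$. Expand $P(W)$ in products of distinct signs. Only products of even size $l\le d$ occur, and each contributes a multiple of $\{i\sin(\xi/2)\}^l\cos^{D-l}(\xi/2)$ to $\widehat f(\xi)$. Hence, with $t=\tan(\xi/2)$,
$$
\widehat f(\xi)=(1+t^2)^{-D/2}A(t),
$$
where $A$ is a real polynomial of degree at most $d$.

Let $t_0=(d/D)^{1/2}$. Since $|\widehat f|\le\|f\|$, we have $|A|\le e^{d/2}\|f\|$ on $[-t_0,t_0]$. The extremal property of Chebyshev polynomials then gives
$$
|A(t)|\le e^{d/2}(2|t|/t_0)^d\|f\|\quad\text{for } |t|\ge t_0.
$$
The function $t^d(1+t^2)^{-D/2}$ decreases for $t\ge4t_0$. Also $(1+16d/D)^{D/2}\ge2^{8d}$, because $16d\le D$. If $\Omega\le|\xi|<\pi$, then $|t|\ge\Omega/2\ge4t_0$, and so
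$$
|\widehat f(\xi)|\le(8\sqrt e/256)^d\|f\|\le e^{-d}\|f\|. \tag{A.2}
$$

Next we show that $f$ is almost constant on $[-s,s]$. Fix an even Schwartz function $\varphi$ whose Fourier transform takes values in $[0,1]$, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Put $\varphi_\Omega(v)=\Omega\varphi(\Omega v)$. By (A.2) and Fourier inversion,
$$
\Big|f(w)-\sum_v\varphi_\Omega(v-w)f(v)\Big|\le e^{-d}\|f\|.
$$
Since $f$ is even, the kernel may be replaced by $\{\varphi_\Omega(v-w)+\varphi_\Omega(v+w)\}/2$. For $|w|\le s$, Taylor's theorem shows that this differs from $\varphi_\Omega(v)$ by at most $Cs^2\Omega^3(1+\Omega|v|)^{-3}$. Thus there is an absolute constant $C_1$ such that, for $|w|,|w'|\le s$,
$$
|f(w)-f(w')|\le\frac{C_1\eta^3}{s}\sum_v\frac{|f(v)|}{(1+\Omega|v|)^{3}}+4e^{-d}\|f\|.
$$

Average this over $w'\in I_s'$, and let $f_{\max}=\max_{|w|\le s}|f(w)|$. For small $\eta$, the terms with $|v|\le s$ contribute at most $3C_1\eta^3f_{\max}\le f_{\max}/2$. Therefore
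$$
f_{\max}\le\frac1{\eta s}\sum_{v\in I_s'}|f(v)|+\frac{2C_1\eta^3}{s}\sum_{|v|>s}\frac{|f(v)|}{(1+\Omega|v|)^3}+8e^{-d}\|f\|.
$$
This proves (a) with
$$
\omega_s(v)=2\eta\,\mathrm I(v\in I_s')+\frac{4C_1\eta^5\,\mathrm I(|v|>s)}{(1+\eta|v|/s)^3}+16\eta^2se^{-d_s}.
$$

The last term is smaller than any power of $1/D$, uniformly in $s$. Summing over dyadic $s$ gives
$$
\sum_s\omega_s(v)\le2\eta+4C_1\eta^2\sum_{s<|v|}(s/|v|)^3+o(1)\le2\eta+8C_1\eta^2+o(1).
$$
By (A.1) and the bound $\sum_v|v|(1+\Omega|v|)^{-3}\le C\Omega^{-2}$, for large $D$,
$$
b^*(\omega_s)\le C\eta^3s^2/D,\qquad b^*(I_s)\ge\eta^2s^2/(CD).
$$
A sufficiently small absolute $\eta$ therefore gives (b). Part (c) follows from $s^2\ge D^{0.6}$ and $d_s\ge\eta^2D/(128s^2)$. □

Now let $\boldsymbol W=(W_1,\dots,W_D)$ consist of independent copies of $W$, formed from $D^2$ fair signs. Put $V=W_1\cdots W_D$.

**Lemma 2.** *There is an absolute constant* $c_1>0$ *such that, for all large even* $D$, *there exist an integer* $K\ge c_1D\log D$ *and a symmetric set* $\Gamma\subset\mathcal W^D$ *with the following properties.*

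(a) $E\{|V|\,\mathrm I(\boldsymbol W\notin\Gamma)\}\le D^{-6}E|V|$.

(b) *Every even polynomial* $P$ *of total degree at most* $K$ *satisfies*
$$
E\{|P(\boldsymbol W)|\,\mathrm I(\boldsymbol W\in\Gamma)\}\le E\{|P(\boldsymbol W)|\,\mathrm I(\boldsymbol W\notin\Gamma)\}.
$$

*Proof.* Put $n_s=Db^*(I_s)$ and $K=\lfloor\sum_sd_sn_s/4\rfloor$. Lemma 1(c) gives $n_s\ge\sqrt D$ and $K\ge c_1D\log D$. For $\boldsymbol w\in\mathcal W^D$, let $\mathcal G_s=\{i:w_i\in I_s\}$. Define
$$
\Gamma=\Big\{\boldsymbol w:\ |\mathcal G_s|\ge n_s/2\ \text{ and }\ \sum_i\omega_s(w_i)\le n_s/200\ \text{ for all } s\in\mathcal S\Big\}.
$$

Weighting the law of $\boldsymbol W$ by $|V|/E|V|$ makes the coordinates independent with law $b^*$. Under this law, Chernoff's bound and Lemma 1(b) show that the two requirements for a given $s$ fail with probabilities at most
$$
e^{-n_s/8}\qquad\text{and}\qquad\exp\{(e-1)n_s/1000-n_s/200\}.
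$$
A union bound over $\mathcal S$ proves (a).

For (b), let $w\in I_s$. By Lemma 1(a) and the Hahn–Banach theorem, there is a linear functional $\Lambda_wf=\sum_v\Lambda(w,v)f(v)$ with
$$
|\Lambda(w,v)|\le\omega_s(v)/|I_s| \tag{A.3}
$$
that agrees with the evaluation $\delta_wf=f(w)$ on all the functions $f$ in Lemma 1(a).

Now let $f=P\,b^{\otimes D}$, with $P$ as in (b), and fix $\boldsymbol w\in\Gamma$. For each $s$, expand evaluation in the coordinates $\mathcal G_s$ as
$$
\bigotimes_{i\in\mathcal G_s}\delta_{w_i}
=\sum_{A\subseteq\mathcal G_s}\ \bigotimes_{i\in A}(\delta_{w_i}-\Lambda_{w_i})\bigotimes_{i\in\mathcal G_s\setminus A}\Lambda_{w_i}
=\Phi_s^++\Phi_s^-.
$$
Here $\Phi_s^+$ collects the terms with $|A|\ge|\mathcal G_s|/2$, and $\Phi_s^-$ collects the others. The sets $\mathcal G_s$ are disjoint, so different scales act on different coordinates. Below, any coordinate not acted on is evaluated at $w_i$.

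For $i\in\mathcal G_s$, the functional $\delta_{w_i}-\Lambda_{w_i}$ annihilates the contribution of every monomial of $P$ whose degree in coordinate $i$ is at most $d_s$. A monomial that survives $\bigotimes_s\Phi_s^+$ must therefore have total degree greater than $\sum_sd_s|\mathcal G_s|/2\ge K$. Hence $(\bigotimes_s\Phi_s^+)f=0$. Writing each $\Phi_s^+$ as evaluation minus $\Phi_s^-$ and expanding, we obtain
$$
|f(\boldsymbol w)|\le\sum_{\emptyset\ne\mathcal A\subseteq\mathcal S}\Big|\Big(\bigotimes_{s\in\mathcal A}\Phi_s^-\Big)f\Big|. \tag{A.4}
$$

Each term of $\Phi_s^-$ has $4^{|\mathcal G_s|-2|A|}\ge1$. Insert this factor and then sum over all $A$. This shows that the kernel of $\Phi_s^-$ is bounded in absolute value by
$$
\prod_{i\in\mathcal G_s}\Big\{\frac{\mathrm I(v_i=w_i)+|\Lambda(w_i,v_i)|}{4}+4|\Lambda(w_i,v_i)|\Big\}.
$$
Put $I_{\mathcal A}=\bigcup_{s\in\mathcal A}I_s$ and $\omega_{\mathcal A}=\sum_{s\in\mathcal A}\omega_s$, and define
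$$
H_{\mathcal A}(w,v)=
\begin{cases}
\mathrm I(v=w)/4+8|\Lambda(w,v)|,&w\in I_{\mathcal A},\\
\mathrm I(v=w),&w\notin I_{\mathcal A}.
\end{cases}
$$
The term indexed by $\mathcal A$ in (A.4) is then at most $(H_{\mathcal A}^{\otimes D}|f|)(\boldsymbol w)$.

Consider the positive weight $\lambda(w)=2^{\mathrm I(w\in I_{\mathcal A})}\{1-16\omega_{\mathcal A}(w)\}$. By (A.3), for every $v$,
$$
\sum_w\lambda(w)H_{\mathcal A}(w,v)\le\{1-16\omega_{\mathcal A}(v)\}+16\omega_{\mathcal A}(v)=1.
$$
Taking products over the coordinates gives
$$
\sum_{\boldsymbol w\in\mathcal W^D}\Big\{\prod_i\lambda(w_i)\Big\}(H_{\mathcal A}^{\otimes D}|f|)(\boldsymbol w)\le\|f\|. \tag{A.5}
$$
For $\boldsymbol w\in\Gamma$, the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$ yields
$$
\prod_i\lambda(w_i)\ge\exp\Big\{\sum_{s\in\mathcal A}n_s\Big(\frac{\log2}2-\frac{32}{200}\Big)\Big\}\ge e^{|\mathcal A|\sqrt D/6}. \tag{A.6}
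$$
Combining (A.4)–(A.6), for large $D$,
$$
\sum_{\boldsymbol w\in\Gamma}|f(\boldsymbol w)|\le\big\{(1+e^{-\sqrt D/6})^{|\mathcal S|}-1\big\}\|f\|\le\|f\|/2.
$$
This is (b). □

The next lemma uses Lemma 2 to build a random increment that can be switched on or off without changing any moment of order up to $K$. These increments are then combined by Skorokhod's device of stopping a random walk at two barriers. The duality between polynomial inequalities and $K$-wise uniform laws is used as in [1].

**Lemma 3.** *For each large even* $D$ *there is a multilinear polynomial* $\Psi$ *of degree* $D$ *in* $r\le e^{D^2}$ *signs, with at most* $e^{D^2}$ *terms and coefficients in* $[-1,1]$, *such that the following holds. For every law* $\nu$ *with mean zero and every* $\epsilon>0$, *if* $D$ *is large enough, there is a* $K$*-wise uniform law* $\rho$ *on* $\{-1,1\}^r$ *under which* $d_W\{\mathrm{law}(\Psi),\nu\}\le\epsilon$. *Here* $K$ *is as in Lemma 2.*

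*Proof.* We first construct a $K$-wise uniform law on $D^2$ signs for each symmetric set $U\subseteq\Gamma$. By Lemma 2(b), on even polynomials of degree at most $K$, the functional $P\mapsto E(P\,\mathrm I_{\Gamma\setminus U})$ is bounded in absolute value by $E(|P|\,\mathrm I_{\Gamma^c})$. By the Hahn–Banach theorem, there is a function $h$ with $|h|\le1$ such that
$$
E(P\,\mathrm I_{\Gamma\setminus U})=E(Ph\,\mathrm I_{\Gamma^c}).
$$
Averaging over sign changes makes $h$ symmetric. The identity then holds for all polynomials in $\boldsymbol W$ of degree at most $K$, because both sides vanish on monomials that are not even. It follows that
$$
g_U=\mathrm I_U+(1+h)\,\mathrm I_{\Gamma^c}
$$
is a probability density, with values in $[0,2]$, that preserves the means of all these polynomials.

The conditional mean, given $\boldsymbol W$, of a product of at most $K$ underlying signs is a polynomial in $\boldsymbol W$ of degree at most $K$. This is the symmetrization lemma of [21], applied to each block of $D$ signs. Hence $g_U(\boldsymbol W)$ is the density of a $K$-wise uniform law on the $D^2$ signs.

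Next we choose $U$. The non-zero values of $|V|$ lie in the intervals $(2^{l-1},2^l]$ with $0\le l<D^2$. By Lemma 2(a), for some $l$, the set $U=\Gamma\cap\{2^{l-1}<|V|\le2^l\}$ satisfies
$$
E(|V|\,\mathrm I_U)\ge E|V|/(2D^2).
$$
Put $\zeta=2^{-l}V$ and $u=\mathrm P(\boldsymbol W\in U)$. Then $u\ge2^{-D^2}$ and $E|\zeta|\le2D^2u$.

Call the law with density $g_U$ *on*, and the law with density $g_\emptyset$ *off*. They have three properties.

* Under the on law, $\zeta\mathrm I_U$ is symmetric about zero, is bounded by one, and has second moment at least $u/4$.
* Under the off law, $\zeta\mathrm I_U=0$ almost surely.
* Under either law, Lemma 2(a) gives
$$
E(|\zeta|\,\mathrm I_{U^c})\le2\cdot D^{-6}\cdot2D^2u=4D^{-4}u. \tag{A.7}
$$

Take $k=\lceil D^3/u\rceil$ disjoint groups of $D^2$ signs. Let $\zeta_t$ and $U_t$ be the copies of $\zeta$ and $U$ in group $t$, and set
$$
\Psi=D^{-1}\sum_{t=1}^k\zeta_t.
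$$
This polynomial has $r=kD^2$ variables and $kD^D$ terms. Both numbers are at most $e^{D^2}$ for large $D$, and all coefficients lie in $[-1,1]$.

Suppose first that $\nu$ is supported on $\{-\alpha,\alpha'\}$, with $\alpha,\alpha'\ge0$. Generate the groups in order, and let $S_0=0$ and $S_t=D^{-1}\sum_{j\le t}\zeta_j\mathrm I_{U_j}$. Draw group $t$ from the on law if $S_{t-1}\in(-\alpha,\alpha')$, and from the off law otherwise.

The resulting law $\rho$ is $K$-wise uniform. Indeed, given a non-empty product of at most $K$ signs, condition on all groups before the last one that it involves. The factor from that last group has conditional mean zero.

The process $S_t$ is a martingale with values in $[-\alpha-1/D,\alpha'+1/D]$. It stays constant after leaving $(-\alpha,\alpha')$. Until then, each increment has conditional variance at least $u/(4D^2)$. Hence
$$
\frac{ku}{4D^2}\,\mathrm P(-\alpha<S_k<\alpha')\le ES_k^2\le(\alpha+\alpha'+1)^2,
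$$
so this probability is $O(1/D)$. Thus $S_k$ is uniformly bounded, has mean zero, and lies within $1/D$ of $\{-\alpha,\alpha'\}$ with probability tending to one. Its law therefore converges to $\nu$ in $d_W$. By (A.7),
$$
E|\Psi-S_k|\le 4kD^{-5}u\le8D^{-2}.
$$
This proves the lemma for two-point laws.

A finitely supported law with mean zero is a finite mixture of such laws. The polynomial $\Psi$ does not depend on $\nu$, and mixtures of $K$-wise uniform laws are $K$-wise uniform. So the lemma holds for finitely supported $\nu$. These laws are dense in $d_W$ among all laws with mean zero. □

**Proof of Theorem 1.** Let $\theta_0$ be the common mean, and let $D$ be the largest even integer not exceeding $(\log B)^{1/4}$. For large $B$, Lemma 3 gives $K$-wise uniform laws $\rho_y$ under which the law of $\theta_0+\Psi$ is within $\epsilon$ of $\nu_y$.

Put $M=\lfloor p^{1/(2D)}\rfloor$. Since $\log p\ge D^4$, for large $B$ we have
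$$
M\ge p^{1/(3D)}\ge\max(r^2,4)\qquad\text{and}\qquad K\ge2D.
$$
Consider an array of signs $(z_{ij})$, with $1\le i\le r$ and $1\le j\le M$. Take as covariates all products of between $1$ and $D$ distinct entries. There are at most $(rM)^D\le p$ of them. Fill the remaining positions with additional independent fair signs.

Under $P_0$, let all signs be independent and fair, and independent of $Y\sim\pi$. For $J\in\{1,\dots,M\}^r$, define $P_J$ as follows. Draw $Y\sim\pi$, draw $(z_{1J_1},\dots,z_{rJ_r})$ from $\rho_Y$, and let all other signs be independent and fair.

Each covariate, and each product of two distinct covariates, is a non-empty product of at most $2D\le K$ signs, and so has mean zero. The law of $Y$ given $\boldsymbol X$ depends only on the $r\le B$ selected signs, which are themselves covariates. This proves (i).

The function $\theta_0+\Psi(z_{1J_1},\dots,z_{rJ_r})$ is a linear index $\widetilde{\boldsymbol X}^T\boldsymbol\beta_J$. The support size and the $L_1$-norm of $\boldsymbol\beta_J$ are at most $e^{D^2}+|\theta_0|+1\le B$. This proves (ii).

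For (iii), we bound a first absolute moment over $J$. This avoids any bound on likelihood ratios, as [8] does in a Gaussian setting. Regard $\phi(\cdot,y)$ as a function of all the signs, and expand it in products of signs. For $S\subseteq\{1,\dots,r\}$, let $\widehat\phi_y(S,J_S)$ be the coefficient of $\prod_{i\in S}z_{iJ_i}$.

Under $P_J$ given $Y=y$, a non-empty product has mean zero unless it is of this form with $|S|>K$. Therefore
$$
|E_J\phi-E_0\phi|\le\sum_y\pi_y\sum_{|S|>K}|\widehat\phi_y(S,J_S)|.
$$
Distinct pairs $(S,J_S)$ index distinct products. Average over $J$, and apply the Cauchy–Schwarz inequality and Parseval's identity. The average is at most
$$
\sum_y\pi_y\sum_{|S|>K}\sum_{J_S}M^{-|S|}|\widehat\phi_y(S,J_S)|
\le\Big(\sum_{|S|>K}M^{-|S|}\Big)^{1/2}
\le\Big\{\sum_{t>K}(r/M)^t\Big\}^{1/2}\le M^{-K/4}.
$$
Now $M^{-K/4}\le p^{-c_1(\log D)/12}$, and $\log D\ge(\log\log B)/5$ for large $B$. This gives (iii) with $c=c_1/180$.

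Finally, a set of at most $\exp(\sqrt{\log p})$ covariates involves at most $D\exp(\sqrt{\log p})$ signs. A uniformly chosen $J$ selects each of these with probability at most $1/M$. If it selects none, the covariates are independent of $Y$. Since $\log M\ge(\log p)^{3/4}/3$, part (iv) follows. □

**Proof of Theorem 2.** Choose $\mu\in(0,1)$ with $q(\mu)-a\check q(\mu)\ge\Delta_a-\epsilon/4$. Let $\pi_1=\mu$ and $\pi_0=1-\mu$.

The value $\check\ell_y(\theta)$ is the infimum of $\int\ell_y\,d\nu$ over finitely supported laws $\nu$ with mean $\theta$. Hence there are laws $\nu_0$ and $\nu_1$ with a common mean such that
$$
a\sum_y\pi_y\int\ell_y\,d\nu_y\le a\check q(\mu)+\epsilon/4.
$$
Convergence in $d_W$ implies convergence of the integrals of continuous functions of linear growth. Apply Theorem 1 with a sufficiently small $\epsilon'\le\epsilon/2$. By part (ii) of that theorem, under every $P_J$,
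$$
aR_B\le a\check q(\mu)+\epsilon/2\le q(\mu)-\Delta_a+3\epsilon/4.
$$
It therefore suffices to show that the risks in question exceed $q(\mu)-\epsilon/4$.

Fix the internal randomness of the procedure, and answer every query $\phi$ by $E_0\phi$. The resulting queries and outputs $\widehat m,\widehat{\mathcal M}$ do not depend on $J$. Put $C_0=q(\mu)/\min(\mu,1-\mu)$, and add one further query,
$$
\phi^*(\boldsymbol x,y)=\min[Q\{y,\widehat m(\boldsymbol x)\},C_0]/C_0.
$$
Then $C_0E_0\phi^*\ge q(\mu)$. To see this, fix $\boldsymbol x$. If neither loss is truncated, (2.1) applies. Otherwise the truncated term alone contributes at least $q(\mu)$.

By Theorem 1(iii) and Markov's inequality, all of these queries satisfy $|E_J\phi-E_0\phi|\le1/N$, except for a fraction at most $(N+1)N^{-2}$ of the indices $J$. By Theorem 1(iv), the covariates in $\widehat{\mathcal M}$ are independent of $Y$, except for a further fraction $\epsilon'$. For each remaining $J$, the answers are valid for $P_J$, and for large $B$,
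$$
R(\widehat m)\ge C_0E_J\phi^*\ge q(\mu)-C_0/N>q(\mu)-\epsilon/4.
$$
By (2.1), every function of the retained covariates has risk at least $q(\mu)$.

For each $J$, use the rule that answers $E_0\phi$ when this is valid, and $E_J\phi$ otherwise. Averaging over the internal randomness shows that, for some fixed $J$, both conclusions hold with probability at least $1-2/N-\epsilon'\ge1-\epsilon$. □

**Proof of Theorem 3.** Fix $\theta$, and define the affine function
$$
A(\mu)=a\{\mu\check\ell_1(\theta)+(1-\mu)\check\ell_0(\theta)\}+\Delta_a.
$$
By (2.2) and continuity, $A\ge q$ on $[0,1]$. The point $m=\psi(\theta)$ maximizes $q-A$. Hence $q'(m)$, taken one-sided at an endpoint, is finite, and $(y-m)\{q'(m)-A'\}\le0$ for $y=0,1$. It follows that
$$
Q(y,m)=q(m)+(y-m)q'(m)\le A(m)+(y-m)A'=a\check\ell_y(\theta)+\Delta_a.
$$

Let $\check R(\boldsymbol\beta)=E\check\ell_Y(\widetilde{\boldsymbol X}^T\boldsymbol\beta)$, and put $Z=\check R(\widehat{\boldsymbol\beta})-\min_{\|\boldsymbol\beta\|_1\le B}\check R(\boldsymbol\beta)$. This minimum is at most $R_B$, so $R(\widehat m)\le aR_B+\Delta_a+aZ$.

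It remains to bound $Z$. The Moreau envelope $\ell_y^\kappa$ is convex, and its derivative is bounded by $L$ and is $(1/\kappa)$-Lipschitz. Moreover, $0\le\check\ell_y-\ell^\kappa_y\le\kappa L^2/2$.

Let $\varepsilon_t$ be the amount by which the smoothed empirical risk at $\boldsymbol\beta^{(t)}$ exceeds its minimum over the ball. Round $t$ changes the index by at most $2B\gamma_t$. Convexity and the choice of $j_t$ therefore give
$$
\varepsilon_{t+1}\le(1-\gamma_t)\varepsilon_t+2\gamma_t^2B^2/\kappa.
$$
By induction, $\varepsilon_T\le8B^2/\{\kappa(T+2)\}$. So $\widehat{\boldsymbol\beta}$ minimizes the empirical version $\check R_n$ of $\check R$ to within
$$
\kappa L^2/2+8B^2/(\kappa T)=4LB/\sqrt T.
$$
Symmetrization, the contraction inequality ([17]) and the maximal inequality for sub-Gaussian variables give
$$
E\sup_{\|\boldsymbol\beta\|_1\le B}\{\check R(\boldsymbol\beta)-\check R_n(\boldsymbol\beta)\}\le2LB\{2\log(2p+2)/n\}^{1/2}. \tag{A.8}
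$$
Since $\check R_n$ is unbiased at the population minimizer, the bound on $EZ$ follows.

In the query version, apply the same recursion to the smoothed population risk. An error of at most $L\tau$ in each score adds $2\gamma_tLB\tau$ to the right side of the recursion. It therefore adds at most $2LB\tau$ to $\varepsilon_T$. □

**Proof of Corollary 1.** Theorem 3 with $T=p^4$ and $\tau=p^{-2}$ attains every $b>\Delta_a$. Since $\log\log B_p\to\infty$, Theorem 2 excludes every $b<\Delta_a$. Part (i) follows from Proposition 1. Part (ii) holds because $\Delta_a=0$ exactly when $q\le a\check q$ on $(0,1)$. □
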